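# Adaptive Stochastic-Greedy Secretary: The Optimal Ratio Is 1 − 1/e for Large Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive submodular maximization when $n$ items arrive in random order, at most $k$ may be selected, and each decision is immediate and final. The best guarantee we know of for this problem is about $0.08$, and it needs an assumption stronger than adaptive submodularity. We propose paced stochastic greedy (PSG), which spends on average a $1/k$ fraction of the stream on each greedy step and uses a single price to end the step. For every adaptive monotone submodular objective, PSG obtains at least $1-1/e-7\sqrt{\ln k/k}$ times the value of the best policy with access to all items. We also prove that no algorithm exceeds $1-1/e+\mathcal O(k^{-1/2})$, even with unlimited computation and a buffer of $o(n)$ items. The optimal ratio therefore tends to $1-1/e$. PSG evaluates each item once. For large $k$, it also raises the polynomial-time ratio for the monotone submodular secretary problem from $0.275$ to $1-1/e$, and it attains $1-e^{-\gamma}$ for $\gamma$-weakly submodular objectives.

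## 1 Introduction

In adaptive selection, an agent chooses items one at a time and observes an outcome after each choice. A learner requests a label and sees it, or an advertiser recruits a user and sees who is influenced. In the *pool-based* setting, every item is always available. If the objective is adaptive monotone and adaptive submodular, the greedy policy then obtains a $1-1/e$ fraction of the optimum (Golovin and Krause 2011). In the *stream-based* or *secretary* setting, items arrive in random order, and an item that is passed over is lost. This paper concerns the second setting.

Fujii and Kashima (2016) introduced this problem as a model of stream-based active learning. They proved a ratio of about $0.08$ for a subclass of objectives, called policy-adaptive submodular. Even when there are no outcomes to observe, the best polynomial-time ratio we know of for large $k$ is $0.275$ (Kesselheim and Tönnis 2017).

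Our starting point is the stochastic-greedy bandit of Fourati et al. (2024), which builds on Mirzasoleiman et al. (2015). Its key idea is that the remaining value is carried by $k$ items, so a greedy step needs to explore only a random $\ln(1/\epsilon)/k$ fraction of the ground set. The resulting loss $\epsilon$ is then tuned to be of lower order.

A random-order stream supplies such samples for free, but two obstacles arise. First, $k$ samples of that size amount to $\ln(1/\epsilon)$ passes. With one pass, the same calculation gives only $1-e^{-(1-1/e)}\approx0.47$. Second, the best item of a sample is gone by the time it is identified. This leads to the question: "*Can subsampled greedy steps retain the full $1-1/e$ guarantee when each item is seen once and cannot be recalled?*"

We show that they can, provided that only the average sample size is fixed.

### Contributions

- We introduce PSG. It accepts an item when its marginal value exceeds a price that rises at each acceptance and decays in between. It evaluates each item once and needs no estimate of the optimum.

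- We prove the ratio $1-1/e-7\sqrt{\ln k/k}$ for all adaptive monotone submodular objectives (Theorem 1). We also prove that the constant $1-1/e$ is optimal, with no computational assumption (Theorem 2).

- We prove that the same algorithm has ratio $1-e^{-\gamma}-o(1)$ for monotone $\gamma$-weakly submodular objectives, without knowing $\gamma$ (Theorem 3).

### Related Work

| Reference | Monotone objective | Decisions | Ratio for large $k$ |
|---|---|---|---|
| Bateni et al. (2013) | submodular | immediate | $0.09$ |
| Feldman et al. (2011) | submodular | immediate | $0.17$ |
| Kesselheim and Tönnis (2017) | submodular | immediate | $0.275$; $1/e$ in exponential time |
| Agrawal et al. (2019); Liu et al. (2021) | submodular | deferred | $1-1/e-\epsilon$ |
| Elenberg et al. (2017) | $\gamma$-weakly submodular | deferred | $\Theta(\gamma^3)$ |
| Fujii and Kashima (2016) | policy-adaptive submodular | deferred | $0.16$ |
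| Fujii and Kashima (2016) | policy-adaptive submodular | immediate | $0.08$ |
| **PSG** | adaptive submodular | immediate | $1-1/e$ |
| **PSG** | $\gamma$-weakly submodular | immediate | $1-e^{-\gamma}$ |

*Table 1: Guarantees for one random-order pass under a cardinality constraint. "Deferred" means that items may be stored and selected later.*

Table 1 lists the closest results known to us. The earlier $1-1/e-\epsilon$ guarantees maintain several candidate solutions and choose among them afterwards. This is unavailable when decisions are final, or when an outcome is seen only after budget is spent on it. Tang (2021) analyzes stochastic greedy for adaptive objectives in the pool-based setting. Tang and Yuan (2023) study streams in arbitrary order under another additional assumption, semi-policywise submodularity.

Several of our tools come from earlier work. Multiplicative price updates are standard in online allocation (Agrawal and Devanur 2015; Balseiro et al. 2023). Splitting value into revenue and surplus, with exponential weights in time, appears in prophet secretary analysis (Ehsani et al. 2018). Agrawal et al. (2019) and Liu et al. (2021) use the fact that a discarded item leaves no trace in an algorithm's state. Our first selection follows the classical secretary rule (Dynkin 1963). What is new is the combination: a price driven only by accepted items keeps the no-trace property, and it recovers the whole greedy inequality at almost all times.

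## 2 Problem Statement

Let $\Omega$ be a set of $n$ items and let $3\le k\le n$. A random *realization* $\Phi$, with a known prior, assigns to each item an outcome from a finite set. Outcomes may be correlated. The objective satisfies $f(S,\Phi)\ge0$ and $f(\emptyset,\Phi)=0$.

A *partial realization* $\psi$ lists the outcomes of a set $\operatorname{dom}\psi$ of items. We consider only those of positive probability. The *score* of an item $e$ is

$$\Delta(e\mid\psi)=\mathbb E\big[f(\operatorname{dom}\psi\cup\{e\},\Phi)-f(\operatorname{dom}\psi,\Phi)\,\big|\,\psi\big].$$

It is zero for $e\in\operatorname{dom}\psi$. As usual, scores are supplied by an oracle. We treat two classes of objectives.

**(A) Adaptive monotone submodular.** For all $e$ and $\psi\subseteq\psi'$, we have $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')\ge0$. This class contains all normalized monotone submodular set functions. For it we put $\gamma=1$.

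**(W) Monotone $\gamma$-weakly submodular** (Das and Kempe 2011). Here $f$ is monotone and does not depend on $\Phi$. For some $\gamma\in(0,1]$ and all $S,X$ of size at most $k$,

$$\sum_{e\in X}\big(f(S\cup\{e\})-f(S)\big)\ge\gamma\big(f(S\cup X)-f(S)\big).$$

Items arrive in uniformly random order, independently of $\Phi$. The agent knows $n$ and $k$. It accepts or rejects each item on arrival, accepts at most $k$, and observes the outcome of each accepted item at once.

The benchmark is an optimal pool-based policy $\pi^\star$, which adaptively selects up to $k$ items in any order. We may take it to be deterministic. Let $S^\star$ be the set it selects and let $\mathrm{OPT}=\mathbb E f(S^\star,\Phi)$. An algorithm has *ratio* $\alpha$ if its expected value is at least $\alpha\,\mathrm{OPT}$ on every instance.

## 3 Proposed Algorithm

PSG draws $n$ independent uniform numbers in $[0,1]$ and gives the $j$-th smallest to the $j$-th arrival. The resulting *arrival times* $t_e$ are independent and uniform.

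Rank the items by their initial scores $\Delta(e\mid\emptyset)$, breaking ties by a fixed order. An item is a *record* if it outranks every earlier item.

**Algorithm 1: PSG**

> **Require:** stream length $n$, budget $k$
>
> Set $\eta\leftarrow\sqrt{\ln k/k}$, $\ s\leftarrow1/(\eta k)$, $\ \rho\leftarrow\eta k+1$.
>
> Set $S\leftarrow\emptyset$, $\ \psi\leftarrow\emptyset$, $\ \tau\leftarrow0$.
>
> Between arrivals, let the price decay according to $d\tau/dt=-\rho\tau$.
>
> **For** each arriving item $e$:
> 1. Compute $d\leftarrow\Delta(e\mid\psi)$.
> 2. If $S=\emptyset$, accept $e$ exactly when $t_e>s$ and $e$ is a record. If $S\neq\emptyset$, accept $e$ exactly when $d>\tau$.
> 3. If $e$ is accepted, add it to $S$, add its outcome to $\psi$, and set $\tau\leftarrow(1+\eta)\tau+d/k$.
> 4. If $|S|=k$, set $\tau\leftarrow0$ and stop.

We call the first accepted item the *opener*. It sets the scale of the price. Each later acceptance multiplies the price by at least $1+\eta$. The decay cancels one such factor in time about $1/k$, which is about $n/k$ arrivals.

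The arrivals between two acceptances thus play the role of a stochastic-greedy sample. The sample is short when good items come close together and long when they are scarce. The parameter $\eta$ balances the coarseness of the price against the budget spent while the price adjusts.

Apart from $\psi$, PSG stores $\mathcal O(1)$ numbers, since the sorted times can be generated one at a time.

## 4 Competitive Analysis

We first state the main results.

**Theorem 1.** *For objectives of class (A), PSG has ratio at least $1-1/e-7\sqrt{\ln k/k}$.*

**Theorem 2.** *For $k\ge9$ and $n\ge3k$, there is an instance of class (A) with $\mathrm{OPT}=1$ on which every algorithm has expected value at most*

$$1-\frac1e+\mathcal O\Big(\frac1{\sqrt k}+\frac{k^2+b}{n}\Big).$$

*This holds even if the algorithm has unlimited computation and may hold $b$ unselected items for later selection.*

**Theorem 3.** *For objectives of class (W), PSG has ratio at least*

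$$(1-e^{-\gamma})\Big(1-9\ln(16k^2/\gamma)\sqrt{\ln k/k}\Big).$$

We prove Theorems 1 and 3 together, and then Theorem 2.

Let $S_t,\psi_t,\tau_t$ be the state after all arrivals in $[0,t]$. The state stays constant once PSG stops, and $t-$ denotes a left limit. Let $\sigma$ be the arrival time of the opener, with $\sigma=\infty$ if there is none.

PSG is *active* at time $t$ if $1\le|S_t|<k$. Let $A_t$ be the indicator of this event. Note that $\tau_t=0$ when $A_t=0$.

Let $G_t$ be the sum of the scores of the items in $S_t$, each taken when the item was accepted. Given the arrival times, PSG is a deterministic policy. Hence the law of $\Phi$, given the times and the history up to $t$, is the prior conditioned on $\psi_t$. Summing the conditional expected increments of $f$ gives

$$\mathbb E\,G_t=\mathbb E f(S_t,\Phi).\tag{1}$$

Define the *surplus* of an item $e$ at time $t$ by

$$u_e(t)=A_t\big(\Delta(e\mid\psi_t)-\tau_t\big)^+.$$

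This is defined for all items, including those already lost. The first lemma shows that losing them costs nothing in expectation.

**Lemma 1.** *For every item $e$ and every continuous $w\ge0$,*

$$\mathbb E\big[w(t_e)\,u_e(t_e-)\big]\ge\int_0^1w(t)\,\mathbb E\,u_e(t)\,dt.$$

*Proof.* Run PSG with $e$ deleted from the stream, keeping $\Phi$ and all other arrival times. Let $\tilde u_e(t)$ be the surplus of $e$ computed from the state of this run. The two runs agree before $t_e$, and $t_e$ is uniform and independent of the second run. So the left side equals $\int_0^1w(t)\,\mathbb E\,\tilde u_e(t)\,dt$. It remains to show that $\mathbb E\,\tilde u_e(t)\ge\mathbb E\,u_e(t)$.

Fix $a\ne e$. Consider the run that ignores all items before $a$, accepts $a$ as its opener, and then follows PSG. Let $u^a_e(t)$ be the surplus of $e$ in this run, and let $\tilde u^a_e(t)$ be the same quantity when $e$ is deleted. Then

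$$u_e^a(t)\le\tilde u_e^a(t).\tag{2}$$

Indeed, if $e$ has been accepted by time $t$, the left side is zero. Otherwise $e$ has changed neither $\psi$ nor $\tau$, and the two sides are equal.

Let $P_a$ be the set of items arriving before $a$. Condition on $\Phi$, on $t_a$, on $P_a$, and on the times of all items arriving after $a$. This determines both sides of (2). The times of the items in $P_a$ remain independent and uniform on $[0,t_a]$.

The item $a$ is the true opener exactly when three conditions hold: $t_a>s$; $a$ outranks all of $P_a$; and the best item of $P_a$, if there is one, arrives by time $s$. The conditional probability of this is $W_a(P_a)$, where

$$W_a(P)=\mathbf 1\{t_a>s,\ a\text{ outranks all of }P\}\cdot\begin{cases}1,&P=\emptyset,\\ s/t_a,&P\neq\emptyset.\end{cases}$$

When $e$ is deleted, the corresponding probability is $W_a(P_a\setminus\{e\})\ge W_a(P_a)$. Finally, $u_e(t)=0$ if the opener is $e$ or does not exist. Therefore

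$$\mathbb E\,u_e(t)=\sum_{a\ne e}\mathbb E\big[W_a(P_a)\,u^a_e(t)\big]\le\sum_{a\ne e}\mathbb E\big[W_a(P_a\setminus\{e\})\,\tilde u^a_e(t)\big]=\mathbb E\,\tilde u_e(t).\qquad\square$$

The next lemma says that PSG starts early and does not exhaust its budget much before the end. It is proved in the Appendix. Put $\Lambda=\ln(16k^2/\gamma)$.

**Lemma 2.** *There is a random variable $D\ge0$, depending only on the arrival times, such that $|S_t|\le kt+D$ for all $t$. Moreover, the quantity*

$$\iota=\mathbb E\min\{\sigma,1\}+\mathbb E D/k$$

*is at most $5.5\eta+4\eta^2$ for class (A), and at most $4\Lambda\eta$ for class (W).*

Define the event $\mathcal E_t=\{\sigma\le t<1-D/k\}$. It is independent of $\Phi$, it implies $A_t=1$, and

$$\int_0^1\big(1-\mathbb P(\mathcal E_t)\big)\,dt\le\iota.\tag{3}$$

Let $B(\psi)$ be the sum of the $k$ largest scores $\Delta(e\mid\psi)$ over all of $\Omega$. The usual greedy inequality takes the following form, also proved in the Appendix.

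**Lemma 3.** *For every $t$, we have $\ \mathbb E[A_tB(\psi_t)]+\gamma\,\mathbb E\,G_t\ge\gamma\,\mathbb P(\mathcal E_t)\,\mathrm{OPT}$.*

We now combine the three lemmas.

**Corollary 1.** *The final set of PSG satisfies*

$$(1+s)\,\mathbb E f(S_1,\Phi)\ge(1-e^{-\gamma}-\gamma\iota)\,\mathrm{OPT}.$$

*Proof.* Consider the potential

$$Z_t=(1+s)G_t-\tau_t/\eta,\qquad Z_0=0.$$

Between acceptances, it grows at rate $\rho\tau_t/\eta=k\tau_t+\tau_t/\eta$. When an item of score $d$ is accepted at price $\tau$, it changes by

$$(1+s)d-\frac{\eta\tau+d/k}{\eta}=d-\tau,$$

because $s=1/(\eta k)$. For the opener this change is $d\ge0$. Resetting the price at the $k$-th acceptance can only increase $Z$. Thus the arrival of any item $e$ raises $Z$ by at least $u_e(t_e-)$.

Let $w(t)=e^{\gamma(t-1)}$. Integration by parts along each sample path gives $Z_1=\int_0^1w\,dZ+\int_0^1\gamma wZ_t\,dt$. Taking expectations and applying Lemma 1,

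$$\mathbb E Z_1\ge\int_0^1w(t)\,\mathbb E\Big[\underbrace{\sum_eu_e(t)+k\tau_t}_{\ge\,A_tB(\psi_t)}+\underbrace{\tau_t/\eta+\gamma Z_t}_{\ge\,\gamma G_t}\Big]dt.$$

The first bound follows by applying $\Delta\le(\Delta-\tau_t)^++\tau_t$ to the $k$ largest scores. The second uses $\gamma\le1$. By Lemma 3, inequality (3), and $w\le1$,

$$\mathbb E Z_1\ge\mathrm{OPT}\int_0^1\gamma w(t)\,\mathbb P(\mathcal E_t)\,dt\ge(1-e^{-\gamma}-\gamma\iota)\,\mathrm{OPT}.$$

Since $Z_1\le(1+s)G_1$, the claim follows from (1). $\square$

*Proof of Theorem 1.* The bound is trivial if $\eta>1/8$. Otherwise $\iota\le6\eta$ by Lemma 2. Also $s=\eta/\ln k\le\eta$. Corollary 1 then gives a ratio of at least $1-1/e-7\eta$. $\square$

*Proof of Theorem 3.* For $\gamma\in(0,1]$ we have $\gamma\le2(1-e^{-\gamma})$. Lemma 2 and Corollary 1 give the ratio $(1-e^{-\gamma})(1-8\Lambda\eta)/(1+s)$. The claim follows from $s\le\Lambda\eta$. $\square$

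For Theorem 2, we hide an optimal set in the style of Nemhauser and Wolsey (1978) and split its description among a few items. A pool-based policy reads the description first. A stream completes it only near the end.

*Proof of Theorem 2.* Let $L=\lceil\sqrt k\rceil$, $m=k-L$, $N=n-L$ and $q=1-1/m$. There are $L$ *keys* and $N$ *ordinary* items.

Identify the $m$-subsets of the ordinary items with the cyclic group of order $\binom Nm$. The outcomes of the keys are independent uniform elements of this group, and $O$ is the subset given by their sum. Thus $O$ is uniform and is independent of the outcomes of any $L-1$ keys. The outcome of an ordinary item is the whole set $O$ if the item belongs to $O$, and a blank symbol otherwise.

If $S$ contains $x$ items of $O$ and $y$ other ordinary items, set

$$f(S,\Phi)=1-(1-x/m)\,q^y.$$

Selecting the keys and then $O$ gives $\mathrm{OPT}=1$.

*The instance is in class (A).* For fixed $O$, a new item has marginal value $q^y/m$ if it is in $O$, $(1-x/m)q^y/m$ if it is another ordinary item, and $0$ if it is a key. These values are nonnegative and nonincreasing in $x$ and $y$. So $f(\cdot,\phi)$ is monotone submodular for each realization $\phi$.

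Moreover, the marginal value of an item at $\operatorname{dom}\psi$ is the same for all $\phi$ consistent with $\psi$. If $\psi$ contains an item of $O$, this holds because $\psi$ determines $O$. If not, then $x=0$ and every new ordinary item has marginal value $q^y/m$.

Given $\psi\subseteq\psi'$, we may therefore compute both scores from a single $\phi$ consistent with $\psi'$. This gives $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')\ge0$.

*No algorithm does well.* Fix the arrival order and the algorithm's random bits. Simulate the algorithm until just before the last key arrives, reporting true outcomes for keys and blanks for all ordinary items. Let $Y$ be the set of ordinary items it selects. Let $U$ be the set of ordinary items that are then in its buffer or have yet to arrive. Both sets are independent of $O$, so $\mathbb P(Y\cap O\ne\emptyset)\le km/N$.

If $Y\cap O=\emptyset$, the real run agrees with the simulation, and its final set has $x\le|U\cap O|$. An ordinary item follows all the keys with probability $1/(L+1)$. Averaging over the order as well,

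$$\mathbb E\,\frac{|U\cap O|}{m}=\frac{\mathbb E|U|}{N}\le\frac bN+\frac1{L+1}.$$

Every feasible set has value at most $\min\{1,\,1-q^k+x/m\}$, and $q^k\ge e^{-k/(m-1)}\ge\frac1e-\frac{L+1}{m-1}$. The expected value is thus at most

$$1-\frac1e+\frac{L+1}{m-1}+\frac1{L+1}+\frac{km+b}{N}.\qquad\square$$

**Remark 1.** Theorems 1 and 2 determine the limit of the optimal ratio as $k\to\infty$. They do not determine its value for small $k$. We have not optimized the constant $7$. As stated, Theorem 1 exceeds all earlier ratios for immediate decisions in Table 1 once $k\ge10^4$.

**Remark 2.** Class (A) admits an absolute constant ratio for every $k$. By inequality (4) in the Appendix, $\mathrm{OPT}\le k\max_e\Delta(e\mid\emptyset)$. The classical secretary rule therefore has ratio $1/(ek)$, which covers bounded $k$. Policy-adaptive submodularity is not needed for a constant guarantee.

## 5 Applications

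### Active Learning and Social Influence Maximization

Golovin and Krause (2011) show that two standard objectives are adaptive monotone submodular. One is the prior mass of the hypotheses eliminated in noiseless Bayesian active learning. The other is influence spread in the independent cascade model with full-adoption feedback. By Theorem 1, the pool-based greedy guarantee for both survives, up to $o(1)$, when examples or users arrive in random order and must be chosen on the spot.

### The Submodular Secretary Problem

With deterministic outcomes, Theorem 1 gives the ratio $1-1/e-o(1)$ for the monotone submodular secretary problem. For fixed $\delta>0$, no algorithm making polynomially many value queries attains $1-1/e+\delta$ for large $k$, even offline (Nemhauser and Wolsey 1978). The constant is therefore optimal among such algorithms. Theorem 2 relies on outcomes, so it does not decide what unlimited queries achieve in this special case.

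Run on a shuffled ground set, PSG is also an offline algorithm with at most $n$ value queries, because $f(S)$ is known from the last acceptance. For this query budget, Balkanski et al. (2024) obtain $1/4$ deterministically and for any matroid. The stochastic-greedy analysis gives about $0.47$.

### Streaming Feature Selection

Elenberg et al. (2017) study class (W) in random-order streams, motivated by sparse regression and model interpretation. Their ratio is of order $\gamma^3$. For fixed $\gamma$ and large $k$, Theorem 3 raises it to $1-e^{-\gamma}-o(1)$ while storing only the selected items. No polynomial-time value-oracle algorithm attains $1-e^{-\gamma}+\delta$ for this class, even offline (Harshaw et al. 2019).

## 6 Conclusion

Stochastic greedy can be run in one random-order pass with final decisions, once a price determines the length of each sample. For large budgets, the resulting algorithm keeps the $1-1/e$ guarantee of pool-based greedy for every adaptive monotone submodular objective, and no stream-based algorithm has a better constant. The optimal lower-order term and the optimal ratios for small $k$ remain open.

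## Appendix: Lemmas and Proofs

### Proof of Lemma 2

We use the relations $\eta^2k=\ln k\ge1$, $\ s\le\eta\le1$ and $\ln(1/s)\le\ln k$.

**The opening time.** Let $t>s$. If $\sigma>t$, then either no item arrives by time $t$, or the best item arriving by time $t$ arrives by time $s$. So $\mathbb P(\sigma>t)\le(1-t)^n+s/t$. Integrating over $t$,

$$\mathbb E\min\{\sigma,1\}\le s+s\ln(1/s)+\frac1{n+1}\le2\eta+\eta^2.$$

For the bounds on $|S_t|$, put $c=1/\eta+1/2$. Since $\ln(1+\eta)\ge2\eta/(2+\eta)$, we have, for $t\le1$,

$$\frac1{\ln(1+\eta)}\le c,\qquad c\rho t\le kt+\frac{\eta k}2+c.$$

**Class (A).** Let $v$ be the initial score of the opener. Let $H$ be the number of items that outrank it, with $H=0$ if there is no opener. If $H\ge j$, then the $j$ highest-ranked items all arrive after time $s$. Hence

$$\mathbb EH\le\sum_{j\ge1}(1-s)^j\le1/s=\eta k.$$

Suppose an item ranked below the opener becomes the $j$-th accepted item, at a time $t'\le t$. By adaptive submodularity, its score is at most $v$. Therefore

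$$\frac vk(1+\eta)^{j-2}e^{-\rho t}\le\tau_{t'-}<v.$$

This forces $v>0$ and $j\le2+c(\rho t+\ln k)$. After the last such acceptance up to time $t$, or after the opener if there is none, at most $H$ further items are accepted by time $t$. So $|S_t|\le kt+D$ with

$$D=H+2+\eta k/2+c(1+\ln k).$$

This depends only on the arrival times. Also

$$\mathbb ED/k\le\eta+2\eta^2+\eta/2+2c\eta^2=3.5\eta+3\eta^2,$$

which gives $\iota\le5.5\eta+4\eta^2$.

**Class (W).** Here scores may increase as items are accepted, so we divide time at the records. Let $R$ be the number of records arriving after time $s$. The item of rank $j$, arriving at time $t$, is a record with probability $(1-t)^{j-1}$. Hence $\mathbb ER\le\int_s^1dt/t\le\ln k$.

Define

$$\ell_t=|S_t|\ln(1+\eta)-\rho t,\qquad M_t=\max_{t'\le t}\ell_{t'}.$$

Let $d_a$ be the score of item $a$ when it was accepted. While PSG is active, unrolling the price update gives

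$$\tau_t=\frac1k\sum_{a\in S_t}d_a\,e^{\ell_t-\ell_{t_a}},\qquad\sum_{a\in S_t}d_a=f(S_t).$$

The score of an accepted item is at least the price just before its acceptance. So if $a$ is the last accepted item, then $\tau_t\le(1+\eta+1/k)d_a\le3f(S_t)$.

Consider a record with singleton value $V$ arriving at time $r>s$. Suppose an item $e$ is accepted at a time $t>r$, before the next record. We claim that $f(S_r)\ge V/4$. If the record was accepted, this follows from monotonicity. If it was rejected, then $V\le f(S_r)+\tau_r\le4f(S_r)$.

Every item that has arrived by time $t$ has singleton value at most $V$. Weak submodularity at the empty set gives $d_e\le f(S_t)\le kV/\gamma$. Keeping only the terms of $S_r$ in the price formula,

$$\frac V{4k}\,e^{\ell_{t-}-M_r}\le\tau_{t-}<d_e\le\frac{kV}\gamma.$$

Hence $V>0$ and $\ell_t\le M_r+\ln(4k^2/\gamma)+\ln2$. The arrival of a record itself raises $M$ by at most $\ln2$, and $M_t=0$ before the opener. Thus $M_1\le R\Lambda$.

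It follows that $|S_t|\le c(\rho t+R\Lambda)\le kt+D$ with

$$D=\eta k/2+c(1+R\Lambda).$$

This depends only on the arrival times, and $\mathbb ED/k\le\eta/2+2c\Lambda\eta^2\le\eta/2+3\Lambda\eta$. Since $\Lambda>4$, we obtain $\iota\le3.5\eta+3\Lambda\eta\le4\Lambda\eta$. $\square$

### Proof of Lemma 3

We first show that every $\psi$ with $|\operatorname{dom}\psi|\le k$ satisfies

$$B(\psi)\ge\gamma\,\mathbb E\big[f(\operatorname{dom}\psi\cup S^\star,\Phi)-f(\operatorname{dom}\psi,\Phi)\,\big|\,\psi\big].\tag{4}$$

For class (W), this follows from the definition with $X=S^\star$.

For class (A), we recall the argument of Golovin and Krause (2011). Condition on $\psi$ and run $\pi^\star$ from its beginning. Suppose it selects $e$ after its own history $\chi$. The expected gain on top of $\operatorname{dom}\psi\cup\operatorname{dom}\chi$ is $\Delta(e\mid\psi\cup\chi)\le\Delta(e\mid\psi)$. The policy selects at most $k$ distinct items, so the total expected gain is at most $B(\psi)$.

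Apply (4) to $\psi_t$, multiply by $A_t$, and take expectations. Using $f\ge0$, $\ \mathbf 1_{\mathcal E_t}\le A_t\le1$ and (1),

$$\mathbb E[A_tB(\psi_t)]\ge\gamma\,\mathbb E\big[\mathbf 1_{\mathcal E_t}f(S_t\cup S^\star,\Phi)\big]-\gamma\,\mathbb E\,G_t.$$

Now condition on the arrival times. This determines $\mathcal E_t$ and leaves the law of $\Phi$ unchanged. The set $S_t\cup S^\star$ is obtained by running $\pi^\star$ and then running PSG up to time $t$, with PSG ignoring what $\pi^\star$ observed. All scores are nonnegative, so each step of the second run has nonnegative conditional expected gain. The conditional expectation of $f(S_t\cup S^\star,\Phi)$ is therefore at least $\mathrm{OPT}$, and the lemma follows. $\square$
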